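# On the Listening Threshold of Gaussian Half-Duplex Causal Cognitive Radio Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The overhearing gain that a half-duplex cognitive source needs in order to raise the sum rate of a Gaussian interference channel is studied. Suppose that the primary source interferes with the secondary destination, and that its SNR at the cognitive source exceeds its SINR at the primary destination. It is shown that the secondary rate can then be raised above its value under treating interference as noise, with no loss of primary rate. The scheme lets the secondary message select the listening instants. The condition is proved to be sharp when the primary destination is free of interference and the remaining cross-gain and primary power satisfy $0<h_{PC}(1+P_P)\le 1/16$. There, listening increases the sum capacity if and only if the overhearing gain exceeds the direct gain, just as for a full-duplex source. In contrast, on such one-sided channels with fixed $P_P$ and $0<h_{PC}<1$, schedules that ignore the secondary message have threshold $P_C^{1/\mu+o(1)}$ as the secondary power $P_C$ grows, where $\mu=h_{PC}(1+P_P)/(1+h_{PC}P_P)<1$.

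## I. Introduction

In the cognitive radio channel [1], a secondary source uses knowledge of the primary message to share the primary band. A half-duplex source that acquires this knowledge over the air must stop transmitting to do so. It therefore has to decide whether listening is worthwhile at all.

In [1], the cognitive source follows a fixed listen-transmit schedule. In [2], Chatterjee, Wong and Oyman formulate the half-duplex causal cognitive radio channel (HD-CCRC) and derive a rate region with a random schedule in the sense of Kramer [3]. Their model allows the schedule to depend on the secondary message, but their scheme does not use this freedom. Its schedule encodes a part of the *primary* message and is decoded by both destinations. In [4] and [5], Gaussian half-duplex cognition is characterized to within a constant gap in several settings, and [5] identifies when it improves the generalized degrees of freedom. Such bounds cannot decide whether a gain is exactly zero. In [6], the full-duplex one-sided channel is studied, and capacity bounds, a corner point, and regimes in which the cognitive link does not help are obtained.

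In this work, we ask whose message should drive the switch. We compare the alternatives by the weakest overhearing link at which listening raises the sum rate. First, we show that a schedule driven by the secondary message improves on treating interference as noise as soon as the cognitive source hears an interfering primary source better than the primary destination does (Theorem III.1). Next, we prove a matching converse for one-sided channels with $h_{PC}(1+P_P)\le1/16$ (Theorem IV.1). We know of no earlier exact threshold for the half-duplex channel. Finally, for one-sided channels with $0<h_{PC}<1$, we find the growth exponent in $P_C$ of the threshold for schedules that ignore the secondary message (Theorem V.1). In one example, the first threshold is $1$ and the second exceeds $10^{13}$.

Several ingredients are borrowed. Listening during the zeros of one's own signal appears in [3], [7], [8]. The rapid convergence of discrete inputs to the Gaussian capacity is shown in [9], [10]. High-order perturbations of Gaussian inputs are used in [11], and transportation inequalities were brought to the interference channel in [12].

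## II. The Gaussian Channel Model

We use the model of [2], with sources $S_P,S_C$ and destinations $D_P,D_C$. At time $i$, the cognitive source $S_C$ is in state $S_i\in\{l,t\}$ (listen or transmit), and

$$
\begin{aligned}
Y_{Pi}&=X_{Pi}+\sqrt{h_{CP}}\,X_{Ci}+Z_{Pi},\\
Y_{Ci}&=\sqrt{h_{PC}}\,X_{Pi}+X_{Ci}+Z_{Ci}.
\end{aligned}
$$

If $S_i=l$, then $X_{Ci}=0$ and $S_C$ receives $V_{Ci}=\sqrt g\,X_{Pi}+Z_i$, where $g=g_{PC}$ is the overhearing gain. If $S_i=t$, then $V_{Ci}$ is an erasure. All signals are real, and all noises are independent standard Gaussian variables.

The messages $w_P,w_C$ are independent and uniform. The encoders are $X_P^n=f_P(w_P)$ and $(X_{Ci},S_i)=f_{Ci}(w_C,V_C^{i-1})$. Every transmitted sequence has energy at most $nP_P$ or $nP_C$, respectively, with $P_P,P_C>0$. The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability. A schedule is called **oblivious** if each $S_i$ is a function of $V_C^{i-1}$ alone.

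Rates are in nats, and $\mathsf C(x)=\frac12\ln(1+x)$. Let $N_P=1+h_{CP}P_C$ and $N_C=1+h_{PC}P_P$. Treating interference as noise, without listening, achieves

$$
R_P^0=\mathsf C(P_P/N_P),\qquad R_C^0=\mathsf C(P_C/N_C),\qquad \Sigma_0=R_P^0+R_C^0 .
$$

The sum capacity without listening is known to equal $\Sigma_0$ if $h_{CP}=0$ and $h_{PC}\le1$ [13], or if $\sqrt{h_{CP}}N_C+\sqrt{h_{PC}}N_P\le1$ [14]. We call the channel *one-sided* when $h_{CP}=0$.

## III. An Achievable Rate Pair for the HD-CCRC

We begin with an outline of the scheme, which has two blocks. In the first, $S_C$ sends its own data with a discrete Gaussian constellation of spacing $\Delta$, and listens where its codeword vanishes. The listening fraction is polynomial in $\Delta$, while the rate loss is exponentially small in $1/\Delta^2$.

The difficulty is that $S_P$ does not know the listening instants, so its link to $S_C$ erases almost every symbol. To overcome this, $S_P$ hides a message in a rapid oscillation of its input density, keeping the marginal exactly Gaussian. Noise damps this oscillation faster at $D_P$ than at $S_C$. At a high enough frequency, the difference outweighs the erasures.

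In the second block, $S_P$ resolves the hidden message for $D_P$, and $S_C$ precodes against the resolution codeword. Table I lists the variables.

**Table I. Random variables in Theorem III.1**

| Variable | Block | Role |
|---|---|---|
| $U$ | 1 | Hidden binary layer, decoded by $S_C$ |
| $X_P$ | 1 | Gaussian primary input, superposed on $U$ |
| $X_C$ | 1 | Discrete secondary input, whose zeros set the schedule |
| $T$ | 2 | Resolution information, known to $S_C$ |
| $X'_P$ | 2 | New primary information, not decoded by $S_C$ |

**Theorem III.1.** *Let $h_{PC}>0$, $h_{CP}\ge0$ and $g>1/N_P$. Then $(R_P^0,R_C^0+\delta)$ belongs to the capacity region of the HD-CCRC for some $\delta>0$. For every fixed $k\geq 1$, this remains true if $S_C$ may change its state only once every $k$ symbols.*

*Proof:* The channel and $k$ are fixed. All estimates below hold for sufficiently small $\Delta$.

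**The secondary input:** Let $\phi_v$ be the $\mathcal N(0,v)$ density. By Poisson summation,

$$
\vartheta_v(u):=\Delta\sum_{j\in\mathbb Z}\phi_v(j\Delta-u)=\sum_{j\in\mathbb Z}e^{-2\pi^2j^2v/\Delta^2}\cos\frac{2\pi ju}{\Delta}.
\tag{1}
$$

Give $X_C$ the distribution $\Delta\phi_{P_C}(x)/\vartheta_{P_C}(0)$ on $\Delta\mathbb Z$. Differentiating the first sum in $v$, and noting from the second that $\vartheta_v(0)$ is decreasing in $v$, we obtain

$$
\mathbb E X_C^2=P_C+2P_C^2\,\partial_v\ln\vartheta_v(0)\big|_{v=P_C}\le P_C .
$$

Also, $\alpha:=\Pr[X_C=0]^k\sim(\Delta/\sqrt{2\pi P_C})^k$.

Add independent $\mathcal N(0,\sigma^2)$ noise to $bX_C$. Completing the square shows that the resulting density is

$$
\phi_{b^2P_C+\sigma^2}(y)\,\frac{\vartheta_v(bvy/\sigma^2)}{\vartheta_{P_C}(0)},\qquad v=\frac{P_C\sigma^2}{b^2P_C+\sigma^2}.
\tag{2}
$$

We use $(b,\sigma^2)=(1,N_C)$ and $(\sqrt{h_{CP}},1)$. By (1), in both cases the ratio in (2) lies in $[1-\epsilon,1+\epsilon]$ for all $y$, where $\epsilon=e^{-c/\Delta^2}$ for a constant $c>0$.

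Let $X_P\sim\mathcal N(0,P_P)$ be independent of $X_C$. The first case gives $h(Y_C)\ge\frac12\ln 2\pi(P_C+N_C)+\frac{1-\epsilon}{2}-\ln(1+\epsilon)$. At $D_P$, the noise plus interference has variance at most $N_P$, and Gaussian noise is the worst for a Gaussian input. Hence

$$
I(X_C;Y_C)\ge R_C^0-2\epsilon,\qquad I(X_P;Y_P)\ge R_P^0 .
\tag{3}
$$

**The hidden layer:** Put

$$
v_C=\frac{P_P}{1+gP_P},\qquad v_P=\frac{P_PN_P}{P_P+N_P}.
$$

The hypothesis $g>1/N_P$ says that $v_C<v_P$. Define $\omega>0$ and $Q$ by

$$
e^{-\omega^2(v_P-v_C)}=\frac{\alpha}{25},\qquad Q=e^{-\omega^2v_P}=\Big(\frac\alpha{25}\Big)^{v_P/(v_P-v_C)}.
\tag{4}
$$

As $\Delta\to0$, we have $\omega\to\infty$, and $Q$ is of the order of a fixed power of $\Delta$. In particular, $\epsilon=o(Q)$.

Let $U\in\{-1,1\}$ be generated from $X_P$ by $\Pr[U=u\mid X_P]=(1+u\sin\omega X_P)/2$. Then $U$ is uniform. For any observation $O$, the Pinsker and $\chi^2$ bounds give

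$$
\tfrac12\,\mathbb E\big[\mathbb E[U|O]^2\big]\le I(U;O)\le\mathbb E\big[\mathbb E[U|O]^2\big].
$$

If $O$ is a noisy version of $X_P$ with posterior $\mathcal N(\hat X,v)$, then $\mathbb E[U|O]=e^{-\omega^2v/2}\sin\omega\hat X$. For $V=\sqrt gX_P+Z$, we have $v=v_C$ and $\mathbb E\sin^2\omega\hat X\to1/2$. Therefore

$$
\alpha I(U;V)\ge\frac\alpha8e^{-\omega^2v_C}=\frac{25}8Q .
$$

By the second case of (2), the density of $(X_P,Y_P)$ is within a factor $1\pm\epsilon$ of a Gaussian density with posterior variance $v_P$. Thus $|\mathbb E[U|Y_P]|\le(\sqrt Q+\epsilon)/(1-\epsilon)$, and $I(U;Y_P)\le2Q$.

Let $r(Q)=\mathsf C\big(Q/(N_P+P_P-Q)\big)$, which is at most $Q$. We have shown that

$$
I(U;Y_P)+r(Q)<\alpha I(U;V).
\tag{5}
$$

Since $h_{PC}>0$, there is a constant $c'>0$ such that

$$
\mathsf C\Big(\frac{P_C}{N_C-h_{PC}Q}\Big)\ge R_C^0+c'Q .
\tag{6}
$$

Fix $\Delta$ so small that these estimates hold, $Q<P_P$, and $\delta:=c'Q/2-\epsilon>0$.

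**Codebook generation:** Each block has length $m$, a multiple of $k$. Split $w_P=(w_a,w_b,w_1,w_2)$ and $w_C=(w_{C1},w_{C2})$. Choose their rates, normalized by $m$, just below the following bounds, and omit any part whose bound is zero:

$$
\begin{aligned}
R_a&<I(U;Y_P), & R_1&<I(X_P;Y_P|U),\\
R_b&<r(Q), & R_2&<\mathsf C\big((P_P-Q)/N_P\big),\\
R_{C1}&<I(X_C;Y_C), & R_{C2}&<\mathsf C\big(P_C/(N_C-h_{PC}Q)\big).
\end{aligned}
\tag{7}
$$

- Draw $u^m(w_a,w_b)$ i.i.d. from $p(u)$. On each such word, superpose words $x_P^m(w_a,w_b,w_1)$ drawn from $p(x_P|u)$.
- Draw $x_C^m(w_{C1})$ i.i.d. from the discrete Gaussian distribution.
- Draw $t^m(w_b)$ and $x_P'^m(w_2)$ i.i.d. from $\mathcal N(0,Q)$ and $\mathcal N(0,P_P-Q)$, respectively.
- For $w_{C2}$, draw an independent dirty-paper codebook [15] for input power $P_C$, state $\sqrt{h_{PC}}\,T$ and noise variance $N_C-h_{PC}Q$.

**Encoding:** At $S_P$: It sends $x_P^m$ in block 1 and $t^m+x_P'^m$ in block 2.

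At $S_C$: It divides block 1 into groups of $k$ symbols. It listens during each group in which $x_C^m(w_{C1})$ is identically zero, and transmits that codeword elsewhere. In block 2, it precodes against $\sqrt{h_{PC}}\,t^m(\hat w_b)$. It selects a word from the bin of $w_{C2}$ with probability proportional to the likelihood of the state given that word.

**Decoding:** All probabilities are averaged over the codebooks.

At $S_C$: The listening groups are i.i.d. and independent of the primary codebook. The channel from $U^k$ to the observation of a group is memoryless, with mutual information $k\alpha I(U;V)$. By (5) and (7), $(w_a,w_b)$ is decoded reliably. We may therefore analyze block 2 with $\hat w_b$ replaced by $w_b$.

At $D_P$: In Costa's distribution, the input is Gaussian and independent of the state. By the soft-covering lemma [16], the joint law of $t^m$ and the secondary input of block 2 approaches this product law in total variation. Given $t^m$, that input is independent of the primary codebooks and messages. Up to a vanishing error, $D_P$ thus sees Gaussian noise of variance $N_P$. By (7), it decodes $w_b$ and then $w_2$. Knowing $w_b$, it returns to block 1 and decodes $w_a$ and then $w_1$.

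At $D_C$: The interference in block 1 is i.i.d. Gaussian and independent of the secondary codebook, so $w_{C1}$ is decoded. Costa's theorem gives $w_{C2}$.

To meet the energy constraints, append an arbitrarily small fraction of silent symbols. An encoder that would exceed its budget sends zeros instead, an event of vanishing probability. Finally, fix a good realization of the codebooks and of the encoder's random choices.

By (3) and (7), the primary rate over the two blocks approaches $\frac12[I(X_P;Y_P)+R_P^0]\ge R_P^0$. By (3) and (6), the secondary rate approaches at least $R_C^0+\delta$. ∎

*Remark III.1:* In both regimes listed at the end of Section II, the pair in Theorem III.1 exceeds the sum capacity of the underlying interference channel. The case $k>1$ shows that the effect does not require switching at every symbol.

*Remark III.2:* The guaranteed gain is small, especially near the threshold. For $h_{CP}=0$ and $k=1$, the constants $c,c'$ can be chosen uniformly over $P_C\ge1$. Taking $\Delta=1/\ln P_C$ then gives $\delta\ge P_C^{-\gamma-o(1)}$ as $P_C\to\infty$, where $\gamma=(1+gP_P)/\big(2(g-1)P_P\big)$. We do not claim that this order is optimal.

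## IV. A Converse for the One-Sided Channel

We now show that the threshold of Theorem III.1 cannot be lowered when the interference is one-sided and weak enough. The proof bounds the predictability of the interference at $D_C$ by two costs. One is the loss of primary rate. The other is the uncertainty that $S_C$ adds at $D_C$ by reacting to what it hears.

We use three known inequalities. Here $W_2$ is the quadratic Wasserstein distance, $\gamma_t=\mathcal N(0,t)$, and $G$ is an independent standard Gaussian variable. For laws and variables with finite second moments,

$$
W_2^2(\rho,\gamma_t)\le2t\,D(\rho\|\gamma_t),
\tag{8}
$$

$$
D(\rho*\gamma_t\,\|\,\tau*\gamma_t)\le D(\rho'\|\tau)+\frac{W_2^2(\rho,\rho')}{2t},
\tag{9}
$$

$$
I(\xi;\xi+G)\le s\,I(\xi;\xi+\sqrt s\,G)\qquad(s\ge1).
\tag{10}
$$

Inequality (8) is Talagrand's [17], and (10) follows from the concavity of mutual information in the SNR [18]. Inequality (9) is a case of the shifted composition rule [19]. To verify it, couple $\xi\sim\rho$ and $\xi'\sim\rho'$ optimally, and let $\zeta\sim\tau$. By the chain rule and convexity, the right side bounds the divergence of $(\xi',\xi+\sqrt tG)$ from $(\zeta,\zeta+\sqrt tG)$. Discarding the first coordinates gives (9).

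**Theorem IV.1.** *Let $h_{CP}=0$ and $0<h_{PC}(1+P_P)\le1/16$. For every $P_C>0$, the sum capacity of the HD-CCRC equals*

$$
\Sigma_0=\mathsf C(P_P)+\mathsf C\Big(\frac{P_C}{1+h_{PC}P_P}\Big)
$$

*if $g\le1$, and is strictly larger if $g>1$. The same holds if $S_C$ is full-duplex.*

*Proof:* The case $g>1$ follows from Theorem III.1. Let $g\le1$, and write $a=h_{PC}$, $X=X_P$ and $Y=Y_C$.

Give $S_C$ the observation $V_i=X_i+Z_i$ at every time. It can simulate the original link by scaling and adding private noise. Let $K$ consist of $w_C$ and this noise. Then $X_{Ci}$ is a function of $(K,V^{i-1})$, and $K$ is independent of $(X^n,Z^n,Z_C^n)$. Since $(X^n,V^n)$ and $(X^n,Y_P^n)$ have the same law, Fano's inequality gives

$$
n(R_P+R_C)\le I(X^n;V^n)+I(K;Y^n)+o(n).
$$

Let $P=\frac1n\mathbb E\|X^n\|^2\le P_P$ and $N=1+aP$. Since $a\le 1$, the function $\mathsf C(P)+\mathsf C(P_C/N)$ increases with $P$. It suffices to prove that

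$$
I(X^n;V^n)+I(K;Y^n)\le n\,\mathsf C(P)+n\,\mathsf C(P_C/N).
\tag{11}
$$

Set $B_i=V^{i-1}$, $A_i=Y_{i+1}^n$, $F_i=(K,B_i,A_i)$ and $J_i=\sqrt aX_i+Z_{Ci}$. Note that $Z_i$ is independent of $(K,B_i,X^n)$, and that $Z_{Ci}$ is independent of $(F_i,X^n)$. Define the non-negative quantities

$$
\begin{aligned}
L&=n\,\mathsf C(P)-I(X^n;V^n)=\sum_i\mathbb E\,D(p_{V_i|B_i}\|\gamma_{1+P}),\\
d&=\frac n2\ln2\pi eN-\sum_ih(J_i|F_i)=\sum_i\mathbb E\,D(p_{J_i|F_i}\|\gamma_N),\\
\Phi&=\sum_iI(B_i;Y_i|K,A_i)=\sum_iI(A_i;V_i|K,B_i),\\
\nu&=\sum_iI(B_i;Y_i|K,A_i,X^n)=\sum_iI(A_i;V_i|K,B_i,X^n).
\end{aligned}
$$

The last two lines use the Csiszár sum identity [20]. All four quantities are finite, because of the power constraints and the additive Gaussian noises.

**The secondary rate:** Since $F_i$ determines $X_{Ci}$,

$$
h(Y^n|K)=\Phi+\sum_ih(Y_i|F_i)=\frac n2\ln2\pi eN+\Phi-d .
\tag{12}
$$

Since $K$ is independent of $V^n$, we have $I(A_i;V_i|B_i)\le I(A_i;V_i|K,B_i)$. A further use of the sum identity gives

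$$
h(Y^n)=\sum_i\big[h(Y_i|A_i,B_i)+I(A_i;V_i|B_i)\big]\le\sum_ih(Y_i|B_i)+\Phi .
\tag{13}
$$

Given $B_i$, the inputs $X_i$ and $X_{Ci}$ are independent. Put $\xi_i=\sqrt a\,\mathbb E[X_i|B_i]$, $\zeta_i=\mathbb E[X_{Ci}|B_i]$ and $s_i=1+a\mathbb EX_i^2+\mathbb EX_{Ci}^2$. Then

$$
\mathbb EY_i^2+\mathbb E\operatorname{Var}(Y_i|B_i)=2s_i-\mathbb E(\xi_i-\zeta_i)^2\le2s_i .
$$

Average (13) with the bound $h(Y^n)\le\sum_ih(Y_i)$. The Gaussian maximum-entropy bound and Jensen's inequality then give $h(Y^n)\le\frac n2\ln2\pi e(N+P_C)+\Phi/2$. Together with (12), this yields

$$
I(K;Y^n)\le n\,\mathsf C(P_C/N)-\Phi/2+d .
$$

Thus (11) will follow from

$$
d\le M:=L+\Phi/2 .
\tag{14}
$$

**A bound on $d$:** Let $\rho_i$ be the law of $X_i+G$ given $F_i$. The law of $J_i$ given $F_i$ is obtained from $\rho_i$ by scaling by $\sqrt a$ and convolving with $\gamma_{1-a}$. The same operation takes $\gamma_{1+P}$ to $\gamma_N$. By (9) with $\rho'=\tau$,

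$$
d\le\frac a{2(1-a)}\sum_i\mathbb E\,W_2^2(\rho_i,\gamma_{1+P}).
$$

We pass from $\rho_i$ to $\gamma_{1+P}$ through $p_{V_i|F_i}$. Couple $G$ optimally with $Z_i$, conditionally on $(F_i,X^n)$. By (8),

$$
\sum_i\mathbb E\,W_2^2(\rho_i,p_{V_i|F_i})\le2\sum_iI(Z_i;F_i,X^n)=2\sum_iI(V_i;A_i|K,B_i,X^n)=2\nu .
$$

Again by (8),

$$
\sum_i\mathbb E\,W_2^2(p_{V_i|F_i},\gamma_{1+P})\le2(1+P)\sum_i\mathbb E\,D(p_{V_i|F_i}\|\gamma_{1+P})=2(1+P)(L+\Phi).
$$

The triangle and Minkowski inequalities now give

$$
\sqrt d\le\sqrt{\frac a{1-a}}\Big(\sqrt\nu+\sqrt{(1+P)(L+\Phi)}\Big).
\tag{15}
$$

**A bound on $\nu$:** For any $t>0$, dropping $X^n$ from the conditioning and applying (10) gives

$$
\begin{aligned}
I(B_i;Y_i|K,A_i,X^n)&=h(X_{Ci}+Z_{Ci}|K,A_i,X^n)-h(Z_{Ci})\\
&\le(N+t)\,I\big(X_{Ci};X_{Ci}+\sqrt{N+t}\,G\,\big|\,K,A_i\big).
\end{aligned}
$$

Take $\rho=\mathcal N(X_{Ci},N)$, $\rho'=p_{Y_i|F_i}$ and $\tau=p_{Y_i|K,A_i}$. Since $\tau$ depends only on $(K,A_i)$, the last mutual information is at most $\mathbb E\,D(\rho*\gamma_t\|\tau*\gamma_t)$. The laws $\rho$ and $\rho'$ are the translates of $\gamma_N$ and $p_{J_i|F_i}$ by $X_{Ci}$. By (9) and (8), this divergence is therefore at most

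$$
I(B_i;Y_i|K,A_i)+\frac Nt\,\mathbb E\,D(p_{J_i|F_i}\|\gamma_N).
$$

Summing gives $\nu\le(N+t)(\Phi+Nd/t)$. Taking the infimum over $t$, we obtain

$$
\sqrt\nu\le\sqrt N\big(\sqrt\Phi+\sqrt d\big).
\tag{16}
$$

**Combining the bounds:** Let $\beta^2=a(1+P)/(1-a)$. The hypothesis gives $\beta^2\le1/15$. Since $N\le1+P$ and $\Phi\le L+\Phi\le2M$, inequalities (15) and (16) imply

$$
\sqrt d\le\beta\big(\sqrt d+2\sqrt{2M}\big).
$$

As $(1+2\sqrt2)^2<15$, we have $2\sqrt2\,\beta\le1-\beta$. This proves (14). ∎

*Remark IV.1:* In this range, the half-duplex constraint does not move the threshold, however large $P_C$ is. The constant $1/16$ has not been optimized. Outside this range, and for two-sided interference, we have not determined the exact threshold.

## V. The Threshold for the Schedules of [1] and [2]

The schedules of [1] are fixed. In [2], the state sequence of each block is selected by the cognitive source's estimate of a part of the primary message, formed from earlier observations. Both kinds are oblivious. In this section, we bound all codes with oblivious schedules, whatever their input distributions, binning and decoders.

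**Theorem V.1.** *Let $h_{CP}=0$, $0<h_{PC}<1$ and $\mu=h_{PC}(1+P_P)/N_C$. For $0<\eta\le1-\mu$, define the finite constant*

$$
\kappa_\eta=\sup_{x>0}\big\{1+\ln(1-\mu+\mu x)+(\mu+2\eta)\ln x-\eta(x-1)\big\}.
$$

*(a) Oblivious schedules achieve no sum rate above $\Sigma_0$ if, for some such $\eta$,*

$$
(\mu+\eta)\ln\big(\max\{g,1\}(1+P_P)\big)+\kappa_\eta\le2R_C^0 .
\tag{17}
$$

*(b) A fixed schedule achieves a sum rate above $\Sigma_0$ if*

$$
\frac{\mu P_C}{N_C+P_C}\ln\frac{1+gP_P}{1+P_P}>2R_C^0 .
\tag{18}
$$

*Consequently, for fixed $h_{PC}$ and $P_P$, the infimum of the gains $g$ at which oblivious schedules exceed $\Sigma_0$ is $P_C^{1/\mu+o(1)}$ as $P_C\to\infty$.*

*Proof:* (a) Write $a=h_{PC}$, $O=V_C^n$ and $J^n=\sqrt aX_P^n+Z_C^n$. For an oblivious schedule, $(X_P^n,O)$ is independent of $w_C$. Hence the two input sequences are independent given $O$.

Let $\alpha=\frac1n\sum_i\Pr[S_i=l]$. Define the mean primary power $p$ in the listening slots by $n\alpha p=\sum_i\mathbb E[X_{Pi}^2\mathbf 1\{S_i=l\}]$, with $p=0$ if $\alpha=0$. Put

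$$
x=\frac{1+p}{1+P_P},\qquad \iota=\frac1nI(O;Y_P^n),\qquad \Gamma=\frac12\ln2\pi e(1+P_P)-\frac1nh(Y_P^n|O).
$$

Then

$$
\tfrac1nI(X_P^n;Y_P^n)=R_P^0-\Gamma+\iota .
\tag{19}
$$

The left side is at most $R_P^0$, so $\Gamma\ge\iota$. Since $S_i$ is determined by $V_C^{i-1}$, the chain rule and Jensen's inequality give

$$
\iota\le\tfrac1nI(O;X_P^n)\le\alpha\,\mathsf C(gp)\le\tfrac\alpha2\ln\big(\max\{g,1\}(1+P_P)x\big).
\tag{20}
$$

The power constraint gives $n\Gamma\ge\sum_i\mathbb E\,D(p_{Y_{Pi}|S_i}\|\gamma_{1+P_P})$. A law with second moment $(1+P_P)y$ has divergence at least $\frac12(y-1-\ln y)$ from $\gamma_{1+P_P}$. Keeping only the listening terms and using convexity, we get

$$
\Gamma\ge\tfrac\alpha2(x-1-\ln x).
\tag{21}
$$

For the secondary user,

$$
I(w_C;Y_C^n)\le I(w_C;Y_C^n|O)=h(Y_C^n|O)-h(J^n|O).
$$

Given $O$, the vector $J^n/\sqrt{N_C}$ has the law of $\sqrt\mu\,Y_P^n/\sqrt{1+P_P}+\sqrt{1-\mu}\,G^n$. Lieb's form of the entropy power inequality [21] states that $h(\sqrt\mu A+\sqrt{1-\mu}B)\ge\mu h(A)+(1-\mu)h(B)$ for independent $A,B$. It yields

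$$
\tfrac1nh(J^n|O)\ge\tfrac12\ln2\pi eN_C-\mu\Gamma .
\tag{22}
$$

By conditional independence, $\operatorname{Var}(Y_{Ci}|O)\le1+a\mathbb E[X_{Pi}^2|O]+\mathbb E[X_{Ci}^2|O]$. Applying Jensen's inequality separately to the two states gives

$$
\begin{aligned}
\tfrac1nh(Y_C^n|O)&\le\tfrac12\ln2\pi e+\tfrac\alpha2\ln(1+ap)+\tfrac{1-\alpha}2\ln\frac{N_C+P_C}{1-\alpha}\\
&\le\tfrac12\ln2\pi e(N_C+P_C)+\tfrac\alpha2\big[1+\ln(1-\mu+\mu x)-2R_C^0\big].
\end{aligned}
\tag{23}
$$

Here we used $1+ap=N_C(1-\mu+\mu x)$ and $-(1-\alpha)\ln(1-\alpha)\le\alpha$.

By Fano's inequality, (19), (22) and (23),

$$
R_P+R_C-\Sigma_0\le\iota-(1-\mu)\Gamma+\tfrac\alpha2\big[1+\ln(1-\mu+\mu x)-2R_C^0\big]+o(1).
$$

Since $\Gamma\ge\iota$, we have $\iota-(1-\mu)\Gamma\le(\mu+\eta)\iota-\eta\Gamma$. Inserting (20) and (21) gives

$$
R_P+R_C-\Sigma_0\le\tfrac\alpha2\Big[(\mu+\eta)\ln\big(\max\{g,1\}(1+P_P)\big)+\kappa_\eta-2R_C^0\Big]+o(1),
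$$

which proves (a).

(b) Condition (18) implies $g>1$. Let $S_C$ listen during the first fraction $\alpha$ of the time. In this phase, $S_P$ sends a Gaussian codeword carrying $w_a$ at rate $\mathsf C(P_P)$ and $w_b$ at rate $\mathsf C(gP_P)-\mathsf C(P_P)$, and $S_C$ decodes both. In the remaining time, use block 2 of Section III, with $Q$ defined for small $\alpha$ by

$$
(1-\alpha)\,r(Q)=\alpha\big[\mathsf C(gP_P)-\mathsf C(P_P)\big].
$$

As before, $D_P$ decodes the second phase first. This achieves $R_P=R_P^0$ and $R_C=(1-\alpha)\,\mathsf C\big(P_C/(N_C-aQ)\big)$. At $\alpha=0$,

$$
\frac{dR_C}{d\alpha}=\frac{\mu P_C}{N_C+P_C}\big[\mathsf C(gP_P)-\mathsf C(P_P)\big]-R_C^0 ,
$$

which is positive under (18).

Finally, $2R_C^0=\ln P_C+O(1)$, and $\kappa_\eta$ depends on neither $g$ nor $P_C$. Letting $P_C\to\infty$ and then $\eta\to0$ in (17) and (18) gives the exponent. ∎

For a numerical example, take $h_{CP}=0$, $h_{PC}=1/32$, $P_P=1$ and $P_C=100$. By Theorem IV.1, listening increases the sum capacity exactly when $g>1$. Here $\mu=2/33$ and $2R_C^0>4.58$. For $\eta=0.04$, the concave function defining $\kappa_\eta$ peaks near $x=16.35$, and $\kappa_\eta<1.44$. Thus (17) holds, with strict inequality, for all $g\le10^{13}$. For every $1<g\le10^{13}$, the sum capacity therefore exceeds every sum rate attainable with the schedules of [1] and [2], and it can be reached only by letting the secondary message act on the switch.

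## References

[1] N. Devroye, P. Mitran, and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, 2006.

[2] D. Chatterjee, T. F. Wong, and O. Oyman, "On achievable rate regions for half-duplex causal cognitive radio channels," arXiv:1006.0964.

[3] G. Kramer, "Models and theory for relay channels with receive constraints," *Proc. Allerton Conf.*, 2004.

[4] R. Wu, V. Prabhakaran, P. Viswanath, and Y. Wang, "Interference channels with half-duplex source cooperation," arXiv:1402.0898.

[5] M. Cardone, D. Tuninetti, R. Knopp, and U. Salim, "On the Gaussian interference channel with half-duplex causal cognition," arXiv:1304.0604.

[6] Y. Cao and B. Chen, "Interference channels with one cognitive transmitter," arXiv:0910.0899.

[7] N. Zlatanov, V. Jamali, D. W. K. Ng, and R. Schober, "On the capacity of the two-hop half-duplex relay channel," arXiv:1411.5299.

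[8] D. Guo and L. Zhang, "Virtual full-duplex wireless communication via rapid on-off-division duplex," *Proc. Allerton Conf.*, 2010.

[9] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," *Proc. Allerton Conf.*, 2010.

[10] C. Ling and J.-C. Belfiore, "Achieving AWGN channel capacity with lattice Gaussian coding," *IEEE Trans. Inf. Theory*, 2014.

[11] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, 2012.

[12] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[13] I. Sason, "On achievable rate regions for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, 2004.

[14] X. Shang, G. Kramer, and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, 2009. Obtained independently by Annapureddy and Veeravalli, and by Motahari and Khandani.

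[15] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[16] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[19] J. M. Altschuler and S. Chewi, "Shifted composition I: Harnack and reverse transport inequalities," arXiv preprint, 2023.

[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[21] E. H. Lieb, "Proof of an entropy conjecture of Wehrl," *Commun. Math. Phys.*, 1978.
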